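# Optimal score matching around an arbitrary distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp minimax rates for the score function of a diffusion model have so far been derived one class of targets at a time. The model result, due to Dou, Kotekal, Xu and Zhou, treats smooth, bounded reweightings of the uniform distribution on a cube. We replace the uniform distribution by an arbitrary known probability measure $\mu$ on $\mathbb R^d$. For bounded reweightings of $\mu$, with or without a Sobolev-type constraint, we show that the minimax score matching risk is equivalent to the bias–variance functional of an explicit family of linear operators. The equivalence holds for every $\mu$, sample size and noise level. It has no logarithmic factors, and its constants depend only on two parameters of the class.

We evaluate the rate in two settings. On any Ahlfors regular set of real dimension $k$, the rate of Dou et al. for $\alpha$-Hölder targets persists with $k$ in place of $d$, except when $\alpha>1$ and $t<n^{-2/(2\alpha+k)}$. There the geometry matters, and the risk can be as large as $(1+nt)^{-2(\alpha-1)/(2\alpha-2+k)}$. The diffusion sampler is nevertheless minimax optimal without early stopping. On the Boolean hypercube, we determine the rate jointly in $n$, $d$ and $t$.

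The upper bound is attained by projected stochastic gradient descent on the score matching loss. The lower bound turns a least favourable Gaussian field into a bounded prior by passing it through a sine, as in proofs of Grothendieck's inequality.

## 1 Introduction

A score-based generative model learns the score function of the data at a range of noise levels, and uses it to turn noise into new samples. The statistical cost of the method is therefore the cost of estimating these scores. Dou et al. [7] determined this cost at every noise level for Hölder densities that are bounded above and below on a cube. They also observed that the jump of the density at the boundary does not slow the rate, because the score is a ratio in which the leading boundary terms cancel.

The distributions to which diffusion models are applied are high-dimensional and often singular. We show that the cancellation found in [7] holds for all of them, and we use it to characterize the minimax risk of score estimation around every distribution.

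### 1.1 Background on diffusion models

Let $X_0\sim P$ and $X_t=X_0+W_t$, where $W$ is a standard Brownian motion in $\mathbb R^d$. Write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$. Then $X_t$ has density $P_t=\varphi_t*P$ and score $s(x,t)=\nabla\log P_t(x)$. The reversed process $Y_\tau=X_{T-\tau}$ solves
$$\mathrm dY_\tau=s(Y_\tau,T-\tau)\,\mathrm d\tau+\mathrm dW'_\tau \tag{1}$$
for a Brownian motion $W'$. A diffusion model runs (1) with an estimate $\hat s$, starting from a known law $\pi_0$. By Girsanov's theorem (see [4, 7]), the law $\hat P$ of its output satisfies
$$\mathrm d_{\rm KL}(P\|\hat P)\le \mathrm d_{\rm KL}(P_T\|\pi_0)+\frac12\int_0^T\!\!\int|\hat s(x,t)-s(x,t)|^2P_t(x)\,\mathrm dx\,\mathrm dt. \tag{2}$$
The inner integral is the score matching loss at noise level $t$.

### 1.2 Related work

Oko et al. [14], Wibisono et al. [19] and Zhang et al. [21] gave score estimation bounds in fixed dimension that carry logarithmic factors. The closest work is [7]. It proves matching bounds for all $t$ on an interval, and sketches the extension to a cube. Other particular classes have since been studied, including log-concave densities [12] and Gaussian mixtures under tail constraints [22].

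Low-dimensional targets are treated under a manifold assumption in [1, 18]. Under weaker notions of dimension, there are bounds on the generated distribution [3] and on score approximation [13]. These papers do not assume that the support is known, so their problem is not contained in ours. Learning a correction to a base score is studied as a transfer problem in [20]. We know of no earlier result that determines the minimax score risk for an arbitrary base measure.

Our characterization follows the classical theory of linear minimax estimation, developed for ellipsoids [15, 16], linear functionals [5] and hyperrectangles [6]. For general quadratic losses over intersections of ellipsoids, Juditsky and Nemirovski [10] proved that linear estimators are optimal up to a logarithmic factor in Gaussian models. Their duality between linear estimators and Gaussian priors is the first step of our lower bound. Two obstacles remain here: the score is nonlinear in the density, and Gaussian priors violate the pointwise bounds on the density. Our treatment of the second adapts the roundings of Rietz [17] and Krivine [11]. We also use the integration by parts that underlies the van Trees inequality [9].

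### 1.3 Main contributions

Fix a probability measure $\mu$ on $\mathbb R^d$ with support $S$. Let $\mathcal A$ be a Banach space of bounded Borel functions on a set containing $S$, with $\|1\|_{\mathcal A}=1$ and $\sup|v|\le\|v\|_{\mathcal A}$. Denote its unit ball by $\mathcal B$. For $L>1$, the parameter space is
$$\mathcal G=\Big\{g\in\mathcal A:\ \|g\|_{\mathcal A}\le L,\ \ g\ge 1/L\text{ on }S,\ \ \int g\,\mathrm d\mu=1\Big\}. \tag{3}$$
We observe $\Theta_1,\dots,\Theta_n$ drawn i.i.d. from $P_g=g\mu$, where $g\in\mathcal G$ is unknown. The setting of [7] is that of uniform $\mu$ and a Hölder space $\mathcal A$.

Let $p(x,t)=(\varphi_t*\mu)(x)$ and $s_\mu=\nabla\log p$. For bounded $v$, put
$$u_v(x,t)=\mathbb E_\mu[v(X_0)\mid X_t=x].$$
The diffused density of $P_g$ is $u_gp$, and $1/L\le u_g\le L$. Its score is $s_g=s_\mu+b_g$, where $b_g=\nabla\log u_g$.

Let $w$ be a $\sigma$-finite measure on the noise levels $(0,\infty)$. Let $\mathbb H$ be the space of vector fields that are square integrable for $p(x,t)\,\mathrm dx\,w(\mathrm dt)$, with norm $\|\cdot\|$. We assume $\sup_{|v|\le1}\|\nabla u_v\|<\infty$. This holds for a point mass at $t$, where $\|\nabla u_v\|^2\le d/t$, and for Lebesgue measure, by Lemma 6. The minimax risk is
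$$R_n(w)=\inf_{\hat s}\sup_{g\in\mathcal G}\mathbb E\iint|\hat s-s_g|^2\,u_g\,p\,\mathrm dx\,w(\mathrm dt). \tag{4}$$
We write $R_n(t)$ when $w$ is the point mass at $t$.

For $b\in\mathbb H$, define a linear map from $\mathcal A$ to $\mathbb H$ by
$$\Gamma_bv=\nabla u_v-u_v\,b, \tag{5}$$
and abbreviate $\Gamma_g=\Gamma_{b_g}$. In particular $\Gamma_1v=\nabla u_v$. For any linear map $\Gamma$ from $\mathcal A$ to a Hilbert space, set
$$K_n(\Gamma)=\inf_A\Big\{\frac{\|A\|_{\rm HS}^2}{n}+\sup_{v\in\mathcal B}\|\Gamma v-Av\|^2\Big\},\qquad \kappa_n(w)=\sup_{g\in\mathcal G}K_n(\Gamma_g). \tag{6}$$
The infimum is over Hilbert–Schmidt operators $A$ from $L^2(\mu)$ to that Hilbert space.

We call $\mathcal A$ a *Hilbertian algebra with constant $\Lambda$* if $\|v\|_{\mathcal A}=\max(\sup|v|,|v|_*)$ for a Hilbertian seminorm $|\cdot|_*$, and $\|vv'\|_{\mathcal A}\le\Lambda\|v\|_{\mathcal A}\|v'\|_{\mathcal A}$. There are three basic examples.

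- No smoothness: $|v|_*=0$, with $\Lambda=1$.
- Any energy $|v|_*^2=\iint(v(\theta)-v(\theta'))^2J(\mathrm d\theta,\mathrm d\theta')$, with $\Lambda=2$ for every measure $J$.
- A normalized Sobolev norm of any order $\alpha>0$ on a cube containing $S$, with $\Lambda$ depending on $\alpha$ and the cube.

Our main result is that, for every Hilbertian algebra,
$$R_n(w)\asymp\kappa_n(w), \tag{7}$$
with constants that depend only on $L$ and $\Lambda$.

**Remark 1.** Nothing is assumed about $\mu$ in (7). It may be discrete, singular, heavy-tailed or of very high dimension. If $\mu$ is the law of a pretrained model, (7) gives the cost of fine-tuning it. If $\mu$ is the data distribution and $|\cdot|_*=0$, then (7) gives the local minimax risk at $\mu$. In that reading, the lower bound applies to every estimator, whether or not it knows $\mu$.

**Remark 2.** Call $\mu$ *$k$-regular*, for a real $k>0$, if for some $M\ge1$ we have $\operatorname{diam}S\le M$ and
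$$M^{-1}r^k\le\mu(B(\theta,r))\le Mr^k\qquad(\theta\in S,\ 0<r\le1). \tag{8}$$
This covers Lipschitz domains, manifolds with corners or self-intersections, and many fractals. Let $t_*=n^{-2/(2\alpha+k)}$ and
$$r_n(t)=\begin{cases}(nt^2)^{-1}&t\ge1,\\ (nt^{k/2+1})^{-1}&t_*\le t<1,\\ t^{\alpha-1}+n^{-2(\alpha-1)/(2\alpha+k)}&t<t_*.\end{cases} \tag{9}$$
For $\alpha$-Hölder reweightings with $\alpha\le1$, the minimax rate is $r_n(t)$ for every $k$-regular $\mu$, with constants free of $d$. When $k=d$, it is $r_n(t)$ for every $\alpha>0$. This contains the rate of [7] for $t>0$ and requires no smoothness of the boundary.

**Remark 3.** For $\alpha>1$, the low noise rate in (9) is not universal. The support can have directions at scale $\sqrt t$ that are invisible at the scale on which $g$ is estimated. Theorem 3 identifies the worst resulting rate. For $t\le1/n$ it is of constant order, however smooth $g$ is.

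**Remark 4.** The results are statistical. Our estimator uses $\mu$ and $\mathcal G$, and we make no claim about its running time. Hölder spaces are not Hilbertian algebras. For them the upper bound in (7) holds for every $\mu$, but we prove lower bounds only under (8).

## 2 Methodology

We estimate the correction $b_g$ and set $\hat s=s_\mu+\hat b$. One procedure serves for all noise levels.

### 2.1 The gradient of the score matching loss

The loss of a candidate $b$ is $\iint|b-b_g|^2u_g\,p\,\mathrm dx\,w(\mathrm dt)$. Its gradient in $\mathbb H$ is $-2$ times
$$u_g(b_g-b)=\nabla u_g-u_gb=\Gamma_bg. \tag{10}$$
Although the score is nonlinear in $g$, this gradient is linear in $g$. It can therefore be estimated by a sample average.

A Hilbert–Schmidt operator $A:L^2(\mu)\to\mathbb H$ has the form $Av=\int a\,v\,\mathrm d\mu$, where $\int\|a(\theta)\|^2\mu(\mathrm d\theta)=\|A\|_{\rm HS}^2$. The average of $a(\Theta_i)$ over a batch is unbiased for $Ag$. When $\Gamma_b$ is Hilbert–Schmidt, the choice $A=\Gamma_b$ gives the usual stochastic gradient of denoising score matching. Other choices trade variance for bias, and (6) is the best such trade.

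### 2.2 Score estimation

Let $\mathcal C$ be the closed convex hull of $\{b_g:g\in\mathcal G\}$ in $\mathbb H$, and let $\Pi$ be the projection onto $\mathcal C$. If $\kappa_1=0$, every $b_g$ vanishes by Lemma 1, and we take $\hat b=0$. Otherwise, Lemma 1 provides for each $b\in\mathcal C$ and $m\ge1$ an operator $A_{b,m}$, with kernel $a_{b,m}$, such that
$$\frac{\|A_{b,m}\|_{\rm HS}^2}{m}+\sup_{v\in\mathcal B}\|\Gamma_bv-A_{b,m}v\|^2\le2\kappa_m. \tag{11}$$

**Algorithm 1.**

1. Set $\gamma=1-L^{-2}$ and $m_i=\lfloor(1-\gamma)\gamma^in\rfloor$. Let $I$ be the first index $i\ge0$ with $m_i=0$.
2. Form disjoint batches of the data, of sizes $m_0,\dots,m_{I-1}$. Start from $b=0$.
3. For $i=I-1,\dots,0$, update
$$b\leftarrow\Pi\Big(b+\frac1{Lm_i}\sum_{\Theta\in\text{batch }i}a_{b,m_i}(\Theta)\Big).$$
4. Output $\hat b=b$.

Geometrically growing batches are a standard device in stochastic optimization [8].

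### 2.3 Distribution estimation

Suppose $S$ is bounded. Run Algorithm 1 with $w$ equal to Lebesgue measure. Then solve (1) on $[0,T)$ with drift $s_\mu+\hat b$ and initial density $p(\cdot,T)$. Output the limit of the path as $\tau\uparrow T$, or a fixed point of $S$ if there is no limit. Let $\hat P$ be the law of the output given the data.

## 3 Main results

### 3.1 Score estimation upper bound

**Theorem 1.** *There is a constant $C(L)$ such that, for all $d$, $\mu$, $\mathcal A$, $w$ and $n$, the estimator of Algorithm 1 satisfies*
$$\sup_{g\in\mathcal G}\mathbb E\iint|\hat s-s_g|^2u_g\,p\,\mathrm dx\,w(\mathrm dt)\le C(L)\,\kappa_n(w).$$

### 3.2 Score estimation lower bound

**Theorem 2.** *There is a constant $c(L,\Lambda)>0$ such that, for all $d$, $\mu$, $w$, $n$ and every Hilbertian algebra with constant $\Lambda$,*
$$R_n(w)\ge c(L,\Lambda)\,\kappa_n(w).$$

### 3.3 Hölder targets on regular sets

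Let $\ell$ be the largest integer strictly below $\alpha$. The norm of $v$ in $C^\alpha(\mathbb R^d)$ is the maximum of $\sup|\nabla^jv|$ over $0\le j\le\ell$ and the $(\alpha-\ell)$-Hölder constant of $\nabla^\ell v$. Define
$$\bar r_n(t)=\begin{cases}(1+nt)^{-\frac{2(\alpha-1)}{2\alpha-2+k}}&\text{if }\alpha>1\text{ and }t<t_*,\\ r_n(t)&\text{otherwise.}\end{cases} \tag{12}$$

**Theorem 3.** *Let $\mathcal A=C^\alpha(\mathbb R^d)$ and let $\mu$ be $k$-regular.*

*(i) For all $n$ and $t>0$, we have $r_n(t)\lesssim R_n(t)\lesssim\bar r_n(t)$.*

*(ii) Suppose that for all $\theta\in S$, $0<h\le1$ and polynomials $T$ of degree at most $\ell$,*
$$\sup_{B(\theta,h)}T^2\le M'h^{-k}\int_{B(\theta,h)}T^2\,\mathrm d\mu. \tag{13}$$
*Then $R_n(t)\asymp r_n(t)$. Condition (13) always holds when $k=d$.*

*(iii) Let $\alpha>1$ and let $k$ be an integer. For every $t<t_*$ there is a $k$-regular measure on $\mathbb R^{k+1}$, with $M$ depending only on $k$, for which $R_n(t)\asymp\bar r_n(t)$.*

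*The constants depend only on $\alpha,k,M,L$, on $M'$ in (ii), and on $d$ if $\alpha>1$.*

### 3.4 Distribution estimation

Let $H_n=\inf_{\tilde P}\sup_{g\in\mathcal G}\mathbb E\,\mathrm d_{\rm H}(\tilde P,P_g)^2$ be the minimax squared Hellinger risk. Recall that $\mathrm d_{\rm H}^2\le\mathrm d_{\rm KL}$.

**Theorem 4.** *Let $S$ be bounded. Suppose either that $\mathcal A$ is a Hilbertian algebra, or that $\mathcal A=C^\alpha(\mathbb R^d)$ and $\mu$ is $k$-regular. Then $H_n\asymp\kappa_n(\mathrm{Leb})$, and*
$$\sup_{g\in\mathcal G}\mathbb E\,\mathrm d_{\rm KL}(P_g\|\hat P)\lesssim H_n+\frac{(\operatorname{diam}S)^2}{T}.$$
*In the second case, $H_n\asymp n^{-2\alpha/(2\alpha+k)}$. The constants have the same dependence as in Theorems 2 and 3, respectively.*

For large $T$ the sampler is thus minimax optimal. By Pinsker's inequality, it converges in total variation at rate $n^{-\alpha/(2\alpha+k)}$ in the second case, even on a fractal. The slow regime in (12) does not affect sampling, because its exponent is less than one and $\int_0^\infty\bar r_n(t)\,\mathrm dt\asymp n^{-2\alpha/(2\alpha+k)}$.

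## 4 Proof sketch

This section records two identities and explains their use. The appendices contain the full proofs.

### 4.1 Upper bound

By (10), an exact gradient step multiplies the error $b-b_g$ pointwise by $1-u_g/L\in[0,\gamma]$. The problem is therefore well conditioned for every $\mu$, and the errors from early, small batches are damped geometrically.

To evaluate $\kappa_n$, let $X,X'$ be independent draws from the law of $X_0\sim\mu$ given $X_t=x$. Let $m_g(x)=\mathbb E[X'g(X')\mid x]/u_g$. Differentiation gives $\nabla u_v=\operatorname{Cov}(X,v(X)\mid x)/t$, so $b_g=(m_g-m_1)/t$. Hence
$$\Gamma_gv=\frac{\mathbb E[(X-m_g)v(X)\mid x]}{t}=\frac{\mathbb E\big[(X-X')\{v(X)g(X')-v(X')g(X)\}\mid x\big]}{2t\,u_g}. \tag{14}$$
The term in braces vanishes when $X=X'$. This is the cancellation that [7] found at the boundary of an interval, now valid for every $\mu$.

### 4.2 Lower bound

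The field $b_g$ is unchanged when $g$ is multiplied by a constant. Whenever $g+f>0$ on $S$, we have the exact identity
$$b_{g+f}-b_g=\frac{\Gamma_gf}{u_{g+f}}. \tag{15}$$

Convex duality produces a Gaussian random function $G$ that is hard to detect from $n$ samples and has $\mathbb E\|\Gamma_gG\|^2\gtrsim K_n(\Gamma_g)$. Its variance $\sigma^2$ is at most one at each point, but its supremum may be arbitrarily large. We therefore perturb $g$ by a multiple of the bounded function $e^{\varepsilon^2\sigma^2/2}\sin(\varepsilon G)$.

If $G$ has covariance kernel $\Sigma$, this function has covariance kernel $\sinh(\varepsilon^2\Sigma)$. The powers of $\Sigma$ correspond to products of elements of $\mathcal B$. Since $\mathcal A$ is an algebra, their contribution is bounded by a small multiple of $K_n(\Gamma_g)$ itself, and can be absorbed. The argument needs no orthogonality between diffused perturbations, which was the main difficulty in the lower bound of [7].

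## 5 Discussion of the high-dimensional setting

Because the constants in (7) are free of $d$, the result also gives sharp rates when the dimension grows. Let $\mu$ be uniform on $\{-1,1\}^d$, and let $\mathcal A$ carry the supremum norm. Put $\tau=\mathbb E\tanh^2\big((1+\sqrt tZ)/t\big)$ with $Z\sim\mathcal N(0,1)$.

**Theorem 5.** *For all $n$, $d$ and $t>0$, with constants depending only on $L$,*
$$R_n(t)\asymp\frac{1-\tau}{nt^2}\,\max_{\mathcal I}\sum_{I\in\mathcal I}|I|\,\tau^{|I|-1},$$
*where the maximum is over families $\mathcal I$ of at most $n$ subsets of $\{1,\dots,d\}$.*

For example, $\tau\asymp1/t$ at large $t$. If also $d\le n\le d(d+1)/2$, the rate is $d/(nt^2)+t^{-3}$. The first term is the very high noise rate of [7], with its dependence on dimension. The second comes from pairwise interactions that the sample is too small to learn. It does not appear in the fixed-dimensional theory.

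## A Proof details for upper bounds

### A.1 Some useful lemmas

**Lemma 1.**

*(a) If $m\le n$, then $K_m(\Gamma)\le(n/m)K_n(\Gamma)$. Also, $\sup_{v\in\mathcal B}\|\Gamma v\|^2\le2K_1(\Gamma)$.*

*(b) If $\|\Gamma v\|^2\le c_1\|D_1v\|^2+c_2\|D_2v\|^2$ for all $v\in\mathcal A$, then $K_n(\Gamma)\le c_1K_n(D_1)+c_2K_n(D_2)$.*

*(c) If $\kappa_m>0$, operators satisfying (11) can be chosen measurably in $b\in\mathcal C$.*

*Proof.* The first claim in (a) is immediate. The second follows from $\|Av\|\le\|A\|_{\rm HS}$ for $v\in\mathcal B$.

For (b), the hypothesis gives $\Gamma=U(\sqrt{c_1}D_1\oplus\sqrt{c_2}D_2)$ for a contraction $U$. Given approximations $A_1,A_2$ of $D_1,D_2$, use $A=U(\sqrt{c_1}A_1\oplus\sqrt{c_2}A_2)$.

For (c), the map $b\mapsto\Gamma_b$ is affine and the objective in (6) is jointly convex in $(\Gamma,A)$. So $K_m(\Gamma_b)\le\kappa_m$ on the convex hull of the $b_g$. Moreover, $\|\Gamma_bv-\Gamma_{b'}v\|\le\|b-b'\|$ for $v\in\mathcal B$. Choose nearly optimal operators on a countable dense subset of the convex hull. Assign to each $b\in\mathcal C$ the operator of the first point that is close enough to it. ∎

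For the next lemma, fix $t$, write $r=\sqrt t\wedge1$, and set
$$q(y,y')=\int\frac{\varphi_t(x-y)\varphi_t(x-y')}{p(x,t)}\,\mathrm dx.$$
When $x$ has density $p(\cdot,t)$, the pair $(X,X')$ in (14) has law $q\,\mathrm d\mu\,\mathrm d\mu$. Also, $\int q(y,\theta')\mu(\mathrm d\theta')=1$ for every $y$.

**Lemma 2.** *Let $\mu$ be $k$-regular, and let $y,y'$ be within distance $N\sqrt t$ of $S$. Then, with constants depending only on $M$ and $N$,*
$$\int\frac{\varphi_t(x-y)^3}{p(x,t)^2}\,\mathrm dx\lesssim r^{-2k},\qquad q(y,y')\lesssim r^{-k}e^{-|y-y'|^2/(16t)}. \tag{16}$$
*For $\theta\in S$ and $a>0$, with a constant depending only on $a,k,M$,*
$$\int|\theta-\theta'|^a\,q(\theta,\theta')\,\mu(\mathrm d\theta')\lesssim r^a. \tag{17}$$

*Proof.* Choose $\theta\in S$ with $|\theta-y|\le N\sqrt t$. Let $\bar\theta$ be the barycenter of $\mu$ on $B(\theta,r)$. Jensen's inequality gives
$$p(x,t)\ge\mu(B(\theta,r))\,e^{-1/2}\varphi_t(x-\bar\theta).$$
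The first bound in (16) now follows from $\int\varphi_t(x-y)^3\varphi_t(x-\bar\theta)^{-2}\mathrm dx=e^{3|y-\bar\theta|^2/t}$.

Write $\phi,\phi'$ for the two Gaussian densities in $q$. By Hölder's inequality,
$$q(y,y')\le\Big(\int\sqrt{\phi\phi'}\Big)^{1/2}\Big(\int\frac{\phi^3}{p^2}\Big)^{1/4}\Big(\int\frac{\phi'^3}{p^2}\Big)^{1/4}.$$
Since $\int\sqrt{\phi\phi'}=e^{-|y-y'|^2/(8t)}$, this proves the second bound.

For $t\ge1$, (17) follows from $\operatorname{diam}S\le M$. For $t<1$, sum the second bound in (16) over dyadic shells around $\theta$. The bound $\mu(B(\theta,R))\le MR^k$ holds for all $R>0$ and controls each shell. ∎

### A.2 Proof of Theorem 1

Consider a step that starts from $b$ and uses a fresh batch of size $m$. Let $\hat D$ be the batch average of $a_{b,m}$. We have $g\le L$ and $g/L\in\mathcal B$. So (11) gives, conditionally on $b$,
$$\mathbb E\|\hat D-\Gamma_bg\|^2\le\frac{L\|A_{b,m}\|_{\rm HS}^2}{m}+\|(\Gamma_b-A_{b,m})g\|^2\le2L^2\kappa_m.$$
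By (10),
$$b+L^{-1}\Gamma_bg-b_g=(1-u_g/L)(b-b_g),$$
and this has norm at most $\gamma\|b-b_g\|$. The projection does not increase the distance to $b_g\in\mathcal C$. By Minkowski's inequality, the step changes a root mean squared error $e$ into at most $\gamma e+\sqrt{2\kappa_m}$.

By Lemma 1(a), the initial error satisfies $\|b_g\|\le L\|\Gamma_1g\|\le L^2\sqrt{2n\kappa_n}$. For $i<I$ we have $m_i\ge(1-\gamma)\gamma^in/2$, and so $\kappa_{m_i}\le2\kappa_n/((1-\gamma)\gamma^i)$. Therefore
$$\big(\mathbb E\|\hat b-b_g\|^2\big)^{1/2}\le\gamma^IL^2\sqrt{2n\kappa_n}+2\sqrt{\frac{\kappa_n}{1-\gamma}}\sum_{i\ge0}\gamma^{i/2}.$$
Since $\gamma^{2I}n\le\gamma^In<1/(1-\gamma)$, the right side is at most $C(L)\sqrt{\kappa_n}$. The loss is at most $L\|\hat b-b_g\|^2$, which completes the proof. ∎

In the rest of this appendix we prove the upper bounds in Theorem 3. By Theorem 1, it suffices to bound $K_n(\Gamma_g)$ uniformly over $g\in\mathcal G$.

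### A.3 High and very high noise regimes

Take $A=\Gamma_g$. By the first expression in (14), with $X_0\sim\mu$,
$$\|\Gamma_g\|_{\rm HS}^2=\frac1{t^2}\,\mathbb E\Big[|X_0-m_g(X_t)|^2\,\frac{\varphi_t(X_t-X_0)}{p(X_t,t)}\Big].$$
For every $\theta$ we have $|\theta-m_g(x)|\le L^2\,\mathbb E[|\theta-X'|\mid x]$. The Cauchy–Schwarz inequality, (16) and (17) then give $\|\Gamma_g\|_{\rm HS}^2\lesssim r^{2-k}/t^2$. Hence $K_n(\Gamma_g)\lesssim r_n(t)$ for $t\ge t_*$.

### A.4 Low noise regime

Let $t<t_*$. The term in braces in (14) equals
$$g(X)\big(v(X)-v(X')\big)+v(X)\big(g(X')-g(X)\big).$$
If $\alpha\le1$ and $v\in\mathcal B$, this is $O(|X-X'|^\alpha)$. By (17), $\|\Gamma_gv\|^2\lesssim t^{\alpha-1}$, so $A=0$ suffices.

Now let $\alpha>1$. Then $g$ is Lipschitz, and (17) gives
$$\|\Gamma_gv\|^2\lesssim\|Dv\|^2+\|\iota v\|^2.$$
Here $\iota$ is the inclusion of $\mathcal A$ in $L^2(\mu)$, and
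$$Dv(\theta,\theta')=t^{-1}|\theta-\theta'|\,\big(v(\theta)-v(\theta')\big)\in L^2(q\,\mathrm d\mu\,\mathrm d\mu).$$
By Lemma 1(b), we may treat $D$ and $\iota$ separately.

For $0<h\le1$, choose a maximal $h$-separated subset of $S$. It induces a partition of $S$ into $O(h^{-k})$ cells $Q\subset B_Q=B(\theta_Q,h)$. Let $T_Qv$ be the Taylor polynomial of $v$ at $\theta_Q$ of degree $\ell$. Projecting onto piecewise polynomials shows that, for any $\alpha>0$,
$$K_n(\iota)\lesssim h^{-k}/n+h^{2\alpha}. \tag{18}$$

Assume from now on that $h\ge\sqrt t$, and let $D_Qv=\mathbf 1_{\{\theta\in Q\}}Dv$. For $v\in\mathcal B$ and $\theta\in Q$, we have $|\nabla(v-T_Qv)|\lesssim(h+|\theta-\theta'|)^{\alpha-1}$ on the segment $[\theta,\theta']$. Thus (17) gives
$$\sum_Q\|D_Q(v-T_Qv)\|^2\lesssim h^{2\alpha-2}. \tag{19}$$

**The general case.** By (17) and the symmetry of $q$, each $D_Q$ has squared operator norm $O(1/t)$ on $L^2(\mu)$. Let $\Pi_Q$ be the orthogonal projection onto the image under $D_Q$ of the polynomials of degree at most $\ell$. Take $A=\bigoplus_Q\Pi_QD_Q$.

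Each summand has bounded rank, so $\|A\|_{\rm HS}^2\lesssim h^{-k}/t$. The squared bias is at most the left side of (19). Together with (18), this gives
$$K_n(\Gamma_g)\lesssim\frac{h^{-k}}{nt}+h^{2\alpha-2}.$$
If $nt\ge1$, take $h=(nt)^{-1/(2\alpha-2+k)}$, which is at least $\sqrt t$ because $t<t_*$. If $nt<1$, the choice $A=0$ gives a bound of order one. In both cases $K_n(\Gamma_g)\lesssim\bar r_n(t)$.

**Under condition (13).** Take $h=\sqrt{t_*}$. Equivalence of norms on polynomials gives
$$|\nabla T(y)|\lesssim h^{-1}(1+|y-\theta_Q|/h)^{\ell-1}\sup_{B_Q}|T|.$$
Combining this with (13), (17) and $\mu(Q)\lesssim h^k$ yields
$$\|D_QT\|^2\lesssim h^{-2}\int_{B_Q}T^2\,\mathrm d\mu. \tag{20}$$

Let $\hat T_Q$ be the orthogonal projection onto polynomials of degree at most $\ell$ in $L^2(\mu|_{B_Q})$. Take $A=\bigoplus_QD_Q\hat T_Q$. By (20), $\|A\|_{\rm HS}^2\lesssim h^{-k-2}$. For the bias, write
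$$v-\hat T_Qv=(v-T_Qv)-\hat T_Q(v-T_Qv).$$
Applying (19) to the first term and (20) to the second bounds the squared bias by $O(h^{2\alpha-2})$. Since $h^{-k-2}/n=h^{2\alpha-2}$, we obtain $K_n(\Gamma_g)\lesssim r_n(t)$.

**Condition (13) when $k=d$.** The case $\ell=0$ is immediate, so let $\ell\ge1$. By (8), $\mu$ is at most a constant times Lebesgue measure. The Remez inequality [2] states that the subset of a ball $B$ on which $|T|\le\eta\sup_B|T|$ has volume $O(\eta^{1/\ell}|B|)$. For a small constant $\eta$, this subset carries at most half of $\mu(B)$, and (13) follows. ∎

## B Proof details for lower bounds

### B.1 A Gaussian submodel

Call $g_0\in\mathcal G$ *interior* if $\|g_0\|_{\mathcal A}\le(1+L)/2$ and $g_0\ge(1+1/L)/2$ on $S$. The constant $1$ is interior, and so is $(1+g)/2$ for every $g\in\mathcal G$. There is $\delta=\delta(L)>0$ such that, if $g_0$ is interior and $\|f\|_{\mathcal A}\le\delta$, then the normalization of $g_0+f$ lies in $\mathcal G$.

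**Lemma 3.** *Let $g_0$ be interior and $\Gamma=\Gamma_{g_0}$. Let $v_1,\dots,v_m\in\mathcal A$, $\xi\sim\mathcal N(0,I_m)$, $G=\sum_i\xi_iv_i$ and $\Delta^2=\sum_i\|\Gamma v_i\|^2$. Suppose that for each $\varepsilon\in(0,1]$ there is a continuous map $\xi\mapsto F\in\mathcal A$, whose pointwise gradient in $\xi$ is bounded and continuous, such that:*

*(a) $|F|\le2$ and $\mathbb E\|F\|_{\mathcal A}^2\le B$;*

*(b) $\int(\eta\cdot\nabla_\xi F)^2\,\mathrm d\mu\le B|\eta|^2/n$ for all $\xi,\eta\in\mathbb R^m$;*

*(c) $\mathbb E\|\Gamma(F-\varepsilon G)\|^2\le B\varepsilon^6\Delta^2$.*

*Then $R_n(w)\ge c(L,B)\,\Delta^2$.*

*Proof.* Constants $C$ below depend only on $L$ and $B$. Let $\varepsilon\le1/(4L)$, and let $g_\xi$ be the normalization of $g_0+\varepsilon F$. This is a positive density for every $\xi$. Draw $\xi$, and then draw the data from $g_\xi\mu$. On the event $\mathcal E=\{\|\varepsilon F\|_{\mathcal A}\le\delta\}$ we have $g_\xi\in\mathcal G$. By (a), $\mathbb P(\mathcal E^c)\le C\varepsilon^2$.

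*Reduction to a Gaussian target.* Let $Y=\Gamma G$. It is Gaussian, with $\mathbb E\|Y\|^2=\Delta^2$ and $\mathbb E\|Y\|^4\le3\Delta^4$. By Hölder's inequality, $\mathbb E\|Y\|\ge\Delta/\sqrt3$. By (15),
$$u_{g_0}(b_{g_\xi}-b_{g_0})=\frac{\varepsilon\,\Gamma F}{1+\varepsilon u_F/u_{g_0}}.$$
Since $|\varepsilon u_F/u_{g_0}|\le2L\varepsilon\le1/2$, condition (c) gives
$$\mathbb E\big\|\varepsilon^{-2}u_{g_0}(b_{g_\xi}-b_{g_0})-Y\big\|\le C\varepsilon\Delta.$$

Let $s_\mu+\hat b$ be any estimator with finite maximal risk $R$. Put $\hat Y=\varepsilon^{-2}u_{g_0}(\hat b-b_{g_0})$. Splitting according to $\mathcal E$,
$$\mathbb E\min(\|Y\|,\|\hat Y-Y\|)\le\Delta\,\mathbb P(\mathcal E^c)^{1/2}+\mathbb E\big[\|\hat Y-Y\|\mathbf 1_{\mathcal E}\big]\le C\varepsilon\Delta+C\varepsilon^{-2}\sqrt R. \tag{21}$$

*Information bound.* Let $e=\hat Y/\|\hat Y\|$, with $e=0$ if $\hat Y=0$. Let $\Psi\in\mathbb R^m$ be the gradient in $\xi$ of the log-likelihood. Given $\xi$, it is a sum of $n$ centered independent terms. By (b),
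$$\mathbb E[(\eta\cdot\Psi)^2\mid\xi]\le Cn\varepsilon^2\int(\eta\cdot\nabla_\xi F)^2\,\mathrm d\mu\le C\varepsilon^2|\eta|^2.$$
The vector $e$ depends only on the data. Gaussian integration by parts therefore gives
$$\mathbb E\langle Y,e\rangle=\sum_i\mathbb E\big[\xi_i\langle\Gamma v_i,e\rangle\big]=\mathbb E\Big\langle\sum_i\Psi_i\Gamma v_i,\,e\Big\rangle\le\Big(\mathbb E\Big\|\sum_i\Psi_i\Gamma v_i\Big\|^2\Big)^{1/2}\le C\varepsilon\Delta. \tag{22}$$

*Conclusion.* We have both $\langle Y,e\rangle\ge-\|Y\|$ and $\langle Y,e\rangle\ge\|Y\|-2\|\hat Y-Y\|$. Hence
$$\|Y\|\le\langle Y,e\rangle+2\min(\|Y\|,\|\hat Y-Y\|).$$
Taking expectations and using (21) and (22) gives $\Delta/\sqrt3\le C\varepsilon\Delta+C\varepsilon^{-2}\sqrt R$. Choose $\varepsilon$ to be a small constant. ∎

### B.2 Proof of Theorem 2

We may assume $\kappa_n>0$.

**An interior base point.** Choose $g\in\mathcal G$ with $K_n(\Gamma_g)\ge\kappa_n/2$, and set $g'=(1+g)/2$. The expression $u_g\Gamma_gv=u_g\nabla u_v-u_v\nabla u_g$ is linear in $g$. Therefore
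$$u_g\Gamma_g=2u_{g'}\Gamma_{g'}-\Gamma_1.$$
Lemma 1(b) gives $K_n(\Gamma_g)\le8L^4K_n(\Gamma_{g'})+2L^2K_n(\Gamma_1)$. So some $g_0\in\{1,g'\}$ satisfies $K_n(\Gamma_{g_0})\ge\kappa_n/(20L^4)$. Write $\Gamma=\Gamma_{g_0}$ and $K=K_n(\Gamma)$.

**Duality.** For a finitely supported probability $\pi$ on $\mathcal B$ and $V\sim\pi$, consider
$$\Phi(A,\pi)=\|A\|_{\rm HS}^2/n+\mathbb E\|(\Gamma-A)V\|^2.$$
This is affine in $\pi$, and it is convex and weakly lower semicontinuous in $A$. Comparison with $A=0$ lets us restrict $A$ to a fixed ball, which is weakly compact. The Kneser–Fan minimax theorem gives $K=\sup_\pi\inf_A\Phi(A,\pi)$. Fix $\pi=\sum_{i\le m}\pi_i\delta_{f_i}$ with $\inf_A\Phi(A,\pi)\ge K/2$.

Define $U\eta=\sum_i\sqrt{\pi_i}\,\eta_if_i$ for $\eta\in\mathbb R^m$. Let $U^*$ be its adjoint as a map into $L^2(\mu)$, and put $\Omega=(I_m+nU^*U)^{-1}$. Evaluating $\Phi$ at $A=n\,\Gamma U\Omega U^*$ gives
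$$K/2\le\|\Gamma U\Omega^{1/2}\|_{\rm HS}^2.$$
Set $G=U\Omega^{1/2}\xi$. In the notation of Lemma 3, $\Delta^2\ge K/2$. Moreover,
$$\|U\Omega^{1/2}\eta\|_{L^2(\mu)}^2\le|\eta|^2/n. \tag{23}$$

Let $\Sigma(\theta,\theta')=\mathbb E\,G(\theta)G(\theta')$ and $\Sigma_\pi(\theta,\theta')=\mathbb E\,V(\theta)V(\theta')$. Since $\Omega\preceq I_m$, we have $\Sigma\preceq\Sigma_\pi$ as positive semidefinite kernels. In particular $\sigma^2(\theta):=\Sigma(\theta,\theta)\le1$. By (23), the integral operator with kernel $\Sigma$ has norm at most $1/n$ on $L^2(\mu)$.

**Rounding.** Let
$$F=e^{\varepsilon^2\sigma^2/2}\sin(\varepsilon G).$$
Then $|F|\le2$, and (23) gives condition (b) of Lemma 3.

Define the Wick powers $G^{[j]}$ by $e^{zG-z^2\sigma^2/2}=\sum_jz^jG^{[j]}/j!$. They satisfy $\mathbb E\,G^{[j]}(\theta)G^{[j]}(\theta')=j!\,\Sigma(\theta,\theta')^j$. Both $G$ and $\sigma^2$ lie in the Banach algebra $\mathcal A$. So for each $\xi$ the expansion
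$$F=\varepsilon G+\sum_{j\ge3\text{ odd}}(-1)^{(j-1)/2}\,\frac{\varepsilon^j}{j!}\,G^{[j]} \tag{24}$$
converges in $\mathcal A$. We need two bounds on its terms.

First, let $V_1,\dots,V_j$ be independent copies of $V$. Their product lies in $\Lambda^{j-1}\mathcal B$, and its second moment kernel is the pointwise power $\Sigma_\pi^j$. The Schur product theorem gives $\Sigma^j\preceq\Sigma_\pi^j$. The product and $G^{[j]}$ take values in a common finite-dimensional space of functions, whose dual is spanned by point evaluations. Hence, for every nonnegative quadratic form $\mathcal Q$ on $\mathcal A$,
$$\mathbb E\,\mathcal Q(G^{[j]})\le j!\,\mathbb E\,\mathcal Q(V_1\cdots V_j)\le j!\,\Lambda^{2j-2}\sup_{\mathcal B}\mathcal Q. \tag{25}$$

Second, let $Z$ be a product of $j-1$ independent copies of $G$, so that $\mathbb EZ(\theta)^2\le1$. For $f\in L^2(\mu)$,
$$\iint f(\theta)f(\theta')\Sigma^j\,\mathrm d\mu\,\mathrm d\mu=\mathbb E\iint(fZ)(\theta)(fZ)(\theta')\,\Sigma\,\mathrm d\mu\,\mathrm d\mu\le\frac1n\int f^2\,\mathrm d\mu.$$
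It follows that, for every Hilbert–Schmidt $A$,
$$\mathbb E\|AG^{[j]}\|^2\le j!\,\|A\|_{\rm HS}^2/n. \tag{26}$$

Apply (25) with $\mathcal Q(v)=\|(\Gamma-A)v\|^2$, combine it with (26), and minimize over $A$. This gives
$$\mathbb E\|\Gamma G^{[j]}\|^2\le2\,j!\,\Lambda^{2j-2}K\le4\,j!\,\Lambda^{2j-2}\Delta^2.$$
Let $C_\Lambda=\sum_{j\ge1}\Lambda^{j-1}/\sqrt{j!}$, which is finite. By (24) and Minkowski's inequality,
$$\big(\mathbb E\|\Gamma(F-\varepsilon G)\|^2\big)^{1/2}\le2C_\Lambda\varepsilon^3\Delta.$$
This is condition (c). In the same way, (25) with $\mathcal Q=|\cdot|_*^2$ gives $(\mathbb E|F|_*^2)^{1/2}\le C_\Lambda$, which completes condition (a). Lemma 3 now yields $R_n(w)\gtrsim\Delta^2\gtrsim\kappa_n$. ∎

### B.3 Proof of the lower bounds in Theorem 3

**Lemma 4.** *Let $\mathcal A$ be arbitrary. Suppose $v_1,\dots,v_m$ have disjoint supports, $\int v_i^2\,\mathrm d\mu\le B/n$, and $\|\sum_ia_iv_i\|_{\mathcal A}\le B\max_i|a_i|$ for all real $a_i$. Then $R_n(w)\ge c(L,B)\sum_i\|\nabla u_{v_i}\|^2$.*

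*Proof.* After rescaling, we may assume $B=1$. Apply Lemma 3 with $g_0=1$ and $F=e^{\varepsilon^2/2}\sum_i\sin(\varepsilon\xi_i)v_i$. Conditions (a) and (b) follow directly from the hypotheses. The variables $e^{\varepsilon^2/2}\sin(\varepsilon\xi_i)-\varepsilon\xi_i$ are independent and centered, with variance $\sinh(\varepsilon^2)-\varepsilon^2\le\varepsilon^6$. This gives (c). ∎

For the rest of this section, $\mu$ is $k$-regular and $w$ is the point mass at $t$.

**Lemma 5.** *Let $t\le1$. Let $y_j,y_j'\in S$, where the $y_j$ are $\sqrt t$-separated and $|y_j-y_j'|\le N\sqrt t$. For every bounded Lipschitz $v$,*
$$\|\nabla u_v\|^2\ge c\,t^{k/2-1}\sum_j\Big(|v(y_j)-v(y_j')|-C_0\operatorname{Lip}(v)\sqrt t\Big)_+^2,$$
*where $c=c(k,M,N)>0$ and $C_0=C_0(k,M)\ge1$.*

*Proof.* Let $\tilde v(y)=\int u_v(x,t)\varphi_t(x-y)\,\mathrm dx=\int v(\theta')q(y,\theta')\mu(\mathrm d\theta')$. By (17), $|\tilde v-v|\le\frac12C_0\operatorname{Lip}(v)\sqrt t$ on $S$.

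The gradient $\nabla\tilde v(y)$ is the inner product in $L^2(p)$ of $\nabla u_v$ with $\varphi_t(\cdot-y)/p$. Fix $a\in[0,1]$ and let $z_j=(1-a)y_j+ay_j'$. The functions $\varphi_t(\cdot-z_j)/p$ have Gram matrix $q(z_j,z_l)$.

By (8), a ball of radius $R\sqrt t$ with $R\ge1$ contains $O(R^k)$ of the $y_l$. By (16), the row sums of the Gram matrix are therefore $O(t^{-k/2})$, and so is its operator norm. Hence
$$\sum_j|\nabla\tilde v(z_j)|^2\lesssim t^{-k/2}\|\nabla u_v\|^2.$$
Integrating over $a$ gives $\sum_j|\tilde v(y_j)-\tilde v(y_j')|^2\lesssim t^{1-k/2}\|\nabla u_v\|^2$, and the lemma follows. ∎

**Construction.** Let $\lambda=(2M^2)^{1/k}$. If $\lambda\rho\le1$ and $y\in S$, then (8) gives $\mu(B(y,\lambda\rho))>\mu(B(y,\rho))$. So $y$ has a *partner* $y'\in S$ with $\rho\le|y-y'|\le\lambda\rho$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and vanishes on $[1,\infty)$. For $h\le1$, take a maximal $3h$-separated set $\theta_1,\dots,\theta_m$ in $S$. By (8), $m\gtrsim h^{-k}$. For unit vectors $e_i$ to be chosen, set
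$$\psi_i(\theta)=\chi\big(|\theta-\theta_i|^2/h^2\big)\;e_i\cdot(\theta-\theta_i).$$
These functions have disjoint supports, and their Lipschitz constants are at most a universal $C_\chi\ge1$. They also satisfy $\|\sum_ia_i\psi_i\|_{\mathcal A}\lesssim h^{1-\alpha}\max_i|a_i|$.

Put $\rho=N_0\sqrt t$, where $N_0=2C_0C_\chi$ if $\alpha\le1$ and $N_0=2\sqrt d\,C_0C_\chi$ if $\alpha>1$. Define $t_0$ by $4\lambda N_0\sqrt{t_0}=1$.

**The regime $t\le t_0$.** If $\alpha\le1$, take $h=4\lambda\rho$. Let $e_i$ point from $\theta_i$ to its partner. Lemma 5, applied to this one pair, gives
$$\|\nabla u_{\psi_i}\|^2\gtrsim h^k, \tag{27}$$
with a constant free of $d$.

If $\alpha>1$, allow any $h\in[4\lambda\rho,1]$. A maximal $\rho$-separated subset $\{y_j\}$ of $S\cap B(\theta_i,h/4)$ has $\gtrsim(h/\rho)^k$ points. These points and their partners lie in $B(\theta_i,h/2)$, where $\psi_i$ is affine. Some coordinate vector $e_i$ satisfies $|e_i\cdot(y_j-y_j')|\ge\rho/\sqrt d$ for at least a fraction $1/d$ of the pairs. Lemma 5 again gives (27).

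Since $\int\psi_i^2\,\mathrm d\mu\lesssim h^{k+2}$, Lemma 4 applies to $v_i=a\psi_i$ with $a^2=h^{2\alpha-2}\wedge(nh^{k+2})^{-1}$. By (27),
$$R_n(t)\gtrsim h^{2\alpha-2}\wedge\frac1{nh^{k+2}}.$$
For $\alpha\le1$, the right side is of order $r_n(t)$. For $\alpha>1$, the same is true with the choice $h=4\lambda\rho\vee\sqrt{t_*}$.

**The regime $t>t_0$.** Take $y,y'\in S$ at distance at least $1/\lambda$, and let $e$ be the unit vector along $y-y'$. Applying (8) to small balls around $y$ and $y'$ gives $\operatorname{Var}_\mu(e\cdot\theta)\gtrsim1$. Let
$$\psi(\theta)=\chi\big(|\theta-y|^2/(2M)^2\big)\,e\cdot(\theta-y).$$
This function is affine on $S$ and has bounded norm in $\mathcal A$.

By the Cauchy–Schwarz inequality, $q(\theta,\theta')\ge e^{-|\theta-\theta'|^2/(4t)}\gtrsim1$ on $S\times S$. Therefore
$$\|\nabla u_\psi\|\ge\int e\cdot\nabla u_\psi\;p\,\mathrm dx=\frac1{2t}\iint\big(e\cdot(\theta-\theta')\big)^2q\,\mathrm d\mu\,\mathrm d\mu\gtrsim\frac1t.$$
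Lemma 4 with the single function $\psi/\sqrt n$ gives $R_n(t)\gtrsim1/(nt^2)\gtrsim r_n(t)$. This completes parts (i) and (ii).

**Part (iii).** Let $d=k+1$, and let $\mu$ be uniform on the two parallel sheets $[0,1]^k\times\{0,\rho\}$. For $0<\rho\le1$, this measure is $k$-regular with $M$ depending only on $k$. So $N_0$ and $t_0$ do not depend on $\rho$.

If $t_0<t<t_*$, then $n$ is bounded, and part (i) applied with $\rho=1$ suffices. Otherwise take $\rho=N_0\sqrt t$. Place the $\theta_i$ and $y_j$ on the lower sheet, and pair each $y_j$ with the point above it. Let every $e_i$ be the last coordinate vector. Then (27) holds as before.

On $S$ we now have $|\psi_i|\le\rho$, so $\int\psi_i^2\,\mathrm d\mu\lesssim th^k$. Lemma 4 therefore gives
$$R_n(t)\gtrsim h^{2\alpha-2}\wedge\frac1{nth^k}.$$
Take $h=4\lambda\rho\vee(1+nt)^{-1/(2\alpha-2+k)}$. For $t<t_*$, this is of the order of its second term, and the bound becomes $\bar r_n(t)$. ∎

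## C Proof details for distribution estimation

In this appendix $w$ is Lebesgue measure.

**Lemma 6.** *For bounded $v$ and $g\in\mathcal G$, we have $\|\nabla u_v\|^2=\operatorname{Var}_\mu(v)$ and $\|\Gamma_gv\|^2\le L^2\int v^2\,\mathrm d\mu$.*

*Proof.* The function $f=u_v/u_g$ is the conditional expectation of $(v/g)(X_0)$ given $X_t$ under $P_g$. Both $u_vp$ and $u_gp$ solve the heat equation. Integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\int f^2u_gp\,\mathrm dx=-\int|\nabla f|^2u_gp\,\mathrm dx.$$
By martingale convergence, $f(X_t,t)$ tends to $(v/g)(X_0)$ as $t\to0$. It tends to the mean of $v/g$ as $t\to\infty$, because translates of $\varphi_t$ merge in total variation. Hence
$$\iint|\nabla f|^2u_gp\,\mathrm dx\,\mathrm dt=\operatorname{Var}_{P_g}(v/g).$$
Taking $g=1$ gives the first claim. The second follows from $\Gamma_gv=u_g\nabla f$. ∎

**Proof of Theorem 4.** Each $b_g=(m_g-m_1)/t$ is bounded by $\operatorname{diam}S/t$, and so is each element of $\mathcal C$. The base score is Lipschitz in $x$ when $t$ is bounded away from zero. So the sampling equation has a unique weak solution on every interval $[0,T-\eta]$, and Girsanov's theorem applies there.

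Letting $\eta\downarrow0$ bounds the divergence between the path laws on $[0,T)$. The true reverse path converges almost surely to a point with law $P_g$. The data processing inequality therefore gives (2). By convexity of the divergence, the initialization term is at most $(\operatorname{diam}S)^2/(2T)$. Theorem 1 now yields
$$\sup_{g\in\mathcal G}\mathbb E\,\mathrm d_{\rm KL}(P_g\|\hat P)\lesssim\kappa_n+(\operatorname{diam}S)^2/T.$$
Letting $T\to\infty$ shows that $H_n\lesssim\kappa_n$.

Conversely, let $\tilde P$ be any estimator. Choose $\tilde g$ from a countable $L^2(\mu)$-dense subset of $\mathcal G$ so that $P_{\tilde g}$ is closest to $\tilde P$ in Hellinger distance, up to an error $\eta>0$. By (15), Lemma 6 and the bounds on the densities,
$$\|b_{\tilde g}-b_g\|^2\lesssim\int(\tilde g-g)^2\,\mathrm d\mu\lesssim\mathrm d_{\rm H}(\tilde P,P_g)^2+\eta^2.$$
Hence $R_n(\mathrm{Leb})\lesssim H_n$. For a Hilbertian algebra, Theorem 2 completes the proof.

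In the Hölder case, Lemmas 1(b) and 6 together with (18) give $\kappa_n\lesssim n^{-2\alpha/(2\alpha+k)}$. For the reverse inequality, take $h=(2M)^{-1/k}\sqrt{t_*}$. Let $v_i=h^\alpha\chi(|\theta-\theta_i|^2/h^2)$, with centers $\theta_i$ as in Appendix B.3. Each support has mass at most $1/2$, so
$$\operatorname{Var}_\mu(v_i)\ge\frac12\int v_i^2\,\mathrm d\mu\asymp h^{2\alpha+k}\asymp\frac1n.$$
There are $\gtrsim h^{-k}$ such functions. Lemmas 4 and 6 give $R_n(\mathrm{Leb})\gtrsim n^{-2\alpha/(2\alpha+k)}$. ∎

## D Proof details for the high-dimensional case

We prove Theorem 5. By Theorems 1 and 2, it suffices to evaluate $\kappa_n$. Write $\chi_I(\theta)=\prod_{i\in I}\theta_i$. For a nonnegative array $a=(a_I)$, let $[a]_n$ be the largest sum of at most $n$ of its entries.

**Diagonal operators.** Suppose the vectors $D\chi_I$ are orthogonal, with squared norms $a_I$. Then
$$\frac{[a]_n}{2n}\le K_n(D)\le\frac{2[a]_n}{n}. \tag{28}$$
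For the upper bound, let $A$ agree with $D$ on the $n$ characters with the largest $a_I$, and vanish on the others. Every remaining entry is at most $[a]_n/n$, and $\int v^2\,\mathrm d\mu\le1$ on $\mathcal B$. For the lower bound, sum the inequality $a_I\le2\|A\chi_I\|^2+2\|(D-A)\chi_I\|^2$ over the same characters, for an arbitrary $A$.

**The operator $\Gamma_1$.** Given $X_t=x$, the coordinates of $X_0$ are independent with means $z_i=\tanh(x_i/t)$. Thus $u_{\chi_I}=\prod_{i\in I}z_i$ and $\mathbb Ez_i^2=\tau$. By sign symmetry the fields $\nabla u_{\chi_I}$ are orthogonal, and
$$\|\nabla u_{\chi_I}\|^2=t^{-2}\,|I|\,\tau^{|I|-1}\,\mathbb E(1-z_1^2)^2.$$

Put $\delta=1-\tau$. The variable $y=x_1/t$ has density proportional to $\cosh(y)e^{-ty^2/2}$. Both $\operatorname{sech}^2y$ and $e^{-ty^2/2}$ decrease in $|y|$. Chebyshev's association inequality gives
$$1\ge\frac{\mathbb E(1-z_1^2)^2}{\delta}=\frac{\int\operatorname{sech}^3(y)\,e^{-ty^2/2}\,\mathrm dy}{\int\operatorname{sech}(y)\,e^{-ty^2/2}\,\mathrm dy}\ge\frac{\int\operatorname{sech}^3}{\int\operatorname{sech}}=\frac12.$$
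Set $\lambda_I=\delta|I|\tau^{|I|-1}$. Then (28) gives $K_n(\Gamma_1)\asymp[\lambda]_n/(nt^2)$, which proves the lower bound.

**General $g$.** The conditional covariance matrix of $X_0$ has operator norm $\zeta=\max_i(1-z_i^2)$. So $|b_g|^2\le L^4\zeta/t^2$, and
$$\|\Gamma_gv\|^2\le2\|\nabla u_v\|^2+\frac{2L^4}{t^2}\int\zeta\,u_v^2\,p\,\mathrm dx.$$
By sign symmetry, the last quadratic form is also diagonal in the characters. Its entries satisfy
$$\beta_I=\mathbb E\Big[\zeta\prod_{i\in I}z_i^2\Big]\le\min\big(\tau^{|I|},\,d\delta\big).$$
By Lemma 1(b) and (28), it remains to show that $[\beta]_n\lesssim[\lambda]_n$.

Let $J=\min(\lfloor1/\delta\rfloor,\lceil d/2\rceil)\ge1$. Note that $\tau^{j-1}\ge1/e$ for $1\le j\le1/\delta$. We distinguish three cases.

- If $|I|>J$, then either $|I|>1/\delta$ or $d/2<|I|\le1/\delta$. In both cases $\beta_I\le2e\lambda_I$.
- If $J/2\le|I|\le J$, then $\lambda_I\ge\delta J/(2e)\ge\min(1,d\delta)/(4e)$. So $4e\lambda_I$ is at least every entry of $\beta$.
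- If $j<J/2$, then $\binom dj\le\binom d{J-j}$. So the sets of size $j$ inject into those of size $J-j$, which fall under the previous case.

We thus obtain a map $I\mapsto I'$ that is at most two-to-one and satisfies $\beta_I\le4e\lambda_{I'}$. Hence $[\beta]_n\le8e[\lambda]_n$, and Theorem 5 follows. ∎
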